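# A Coding Theorem for Geometry-Aware Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on $K$ classes can predict other classes if its $\arg\max$ is replaced by a Fréchet mean in a metric on the labels. How large must $K$ be? We answer this question for compositional label spaces, where a label is a tuple of $n$ attributes, each attribute carries an arbitrary finite metric, and distances add.

(i) We assign each attribute a *locus rate* $R$, the value of a small convex program. The smallest observed set from which every label can be predicted has size $\exp(\sum_j R_j)$, up to polynomial factors. For identical attributes this size is either bounded in $n$ or exponential, and it is bounded exactly when the attribute has nonnegative curvature in Steinerberger's sense.

(ii) If predictions must be free of ties, exactly three growth rates occur: $n/\log n$, $n$, and exponential. We characterize each.

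(iii) We determine the best squared-distance risk attainable with subexponentially many classes, and the number of random classes at which each label becomes predictable.

Finally, we give a modified rule that needs only $O(n)$ random classes for every attribute metric.

## 1 Introduction

Pretrained classifiers are often asked about far more labels than they were trained on. The gap is largest when labels have parts. A scene, a tag set or an annotated sentence is described by many attributes, and the number of combinations is exponential. Almost every combination will be missing from any training set.

Can the geometry of the labels make up for this? Roberts et al. [1] proposed a simple way to use it. Their adaptor, Loki, treats the classifier's probabilities as weights on the observed classes and returns the Fréchet mean. The labels obtainable in this way form the *locus* of the observed set. The adaptor is most useful when a small observed set has a locus containing every label.

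Little is known about when this happens. Roberts et al. show that a tree needs all its leaves, that a complete graph needs all its vertices, and that finding a smallest such set is NP-hard in general. On an $n$-dimensional grid, two corners suffice if ties are allowed, while their tie-free construction uses all $2^n$ corners. These results do not say which geometries can be covered cheaply, what the others cost, or how much error a small budget forces.

We settle these questions for products of arbitrary finite metrics. The main result has the form of a coding theorem: the logarithm of the required number of classes is a sum of information quantities, one per attribute. For a product of trees with $L_1,\dots,L_n$ leaves, for example, the required number is, up to polynomial factors,
$$\prod_{j=1}^n \frac{L_j}{2\sqrt{L_j-1}}.$$
Paths contribute a factor of one, which explains the grid. Every branching hierarchy contributes more.

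Our lower bounds apply to every classifier, whatever its features and however much data it has seen. They persist when exact prediction is relaxed to small squared-distance loss. Their cause lies in the prediction rule, and we show how to remove it.

## 2 Background

We fix notation and then discuss related work.

**Problem Setting.** An *attribute* is a finite metric space $(A,d)$ with $2\le |A|\le m$ and all nonzero distances in $[1,D]$. Every finite metric on at least two points has this form after rescaling. For $n\ge2$, the label space is
$$\mathcal Y=A_1\times\dots\times A_n,\qquad d(y,z)=\sum_{j=1}^n d(y_j,z_j).$$
When the attributes are graphs, this is the shortest-path metric of their Cartesian product. The observed classes form a set $\Lambda\subseteq\mathcal Y$ of size $K$.

We write $\Delta(S)$ for the distributions on $S$, $\delta_y$ for a point mass, and $\alpha_j$ for the $j$th marginal of $\alpha\in\Delta(\mathcal Y)$. We put $h=\lceil D/2\rceil$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant. In statements about a power $A^n$, we take $m=|A|$, and asymptotic notation hides constants that depend on $A$.

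**Fréchet Means and Locus Covers.** For nonnegative weights $w$ on $\Lambda$, not all zero, a *Fréchet mean* is a minimizer over $\mathcal Y$ of
$$F_w(z)=\sum_{\lambda\in\Lambda}w_\lambda\, d^2(z,\lambda).$$
The *locus* $\Pi(\Lambda)$ is the set of labels that are Fréchet means for some $w$. We say that $\Lambda$ *identifies* $y$ if $y$ is the unique Fréchet mean for some $w$.

Following [1], $\Lambda$ is a *locus cover* if $\Pi(\Lambda)=\mathcal Y$, and an *identifying locus cover* if it identifies every label. We denote the smallest sizes of such sets by $\kappa(\mathcal Y)$ and $\kappa_{\rm id}(\mathcal Y)$.

### 2.1 Relation to Prior Work

**Zero-Shot and Compositional Learning.** The closest work is [1], whose definitions we use. Work on compositional generalization typically studies the representation or the data distribution [2, 3], whereas we study the prediction rule. Nearest-neighbor methods are known to suffer from *hubs*, central points that are returned too often [4], and centering is a known remedy [5]. Our lower bounds quantify a related effect for Fréchet means, and our modified rule borrows the centering idea.

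**Graph Curvature and Metric Dimension.** Steinerberger [6] calls a graph nonnegatively curved if some nonzero nonnegative measure has the same total distance to every vertex. He shows that products preserve this property. We show that it decides the size of locus covers.

A set *resolves* a metric space if distances to the set determine every point. Resolving sets of graph powers have minimum size $\Theta(n/\log n)$. This goes back to Erdős and Rényi [7] for the hypercube, and Jiang and Polyanskii [8] treat all graphs. Every identifying cover is resolving, but we show that it may have to be exponentially larger than the smallest resolving set.

**Information Theory and Random Polytopes.** After a reduction from means to medians, our main lower bound follows the standard converse argument of rate-distortion theory [9]. The use of large deviations to locate random convex hulls goes back to Dyer, Füredi and McDiarmid [10], and Naszódi [11] uses $\varepsilon$-nets for a similar purpose. Brazitikos and Pafis [12] give a sharp half-space estimate for product measures in a region near the mean. We prove a cruder one that holds at every point and for unequal factors.

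## 3 Framework

Squared distance couples the attributes, so Fréchet means cannot be computed one coordinate at a time. Medians can. We define our quantities through medians and then relate the two notions.

### 3.1 Medians and Balance

For a distribution $p$, let $d(y,p)=\mathbb E_{a\sim p}\,d(y,a)$ and $\operatorname{Med}(p)=\arg\min_y d(y,p)$. We use three immediate facts:

- On a product, $\operatorname{Med}(\alpha)=\prod_j\operatorname{Med}(\alpha_j)$.
- The set $M(y)=\{p\in\Delta(A):y\in\operatorname{Med}(p)\}$ is a convex polytope containing $\delta_y$.
- If $p\in M(y)$ and $0<\varepsilon\le1$, then $y$ is the unique median of $(1-\varepsilon)p+\varepsilon\delta_y$.

**Definition 3.1 (Balanced attribute).** A distribution $\mu\in\Delta(A)$ is *balanced* if $d(y,\mu)$ is the same for all $y\in A$. The attribute is *balanced* if it has such a distribution.

For graphs, this is nonnegative curvature in the sense of [6].

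### 3.2 The Locus Rate

In an unbalanced attribute, every distribution favors some values over others. We measure the information needed to overcome this preference.

**Definition 3.2 (Locus rate).** For $\mu\in\Delta(A)$ and $y\in A$, let
$$r_\mu(y)=\min_{p\in M(y)}\mathrm{KL}(p\,\|\,\mu),\qquad R(A)=\min_{\mu\in\Delta(A)}\ \max_{y\in A}\ r_\mu(y).$$

The minima are attained, by compactness and lower semicontinuity. Hence $R(A)=0$ exactly when $A$ is balanced. Taking $\mu$ uniform gives $R(A)\le\log|A|$.

### 3.3 From Means to Medians

Let $\Lambda^+$ consist of the labels that differ from some member of $\Lambda$ in at most $h$ coordinates. Then $|\Lambda^+|\le(nm)^hK$.

**Lemma 3.3 (Means and medians).**

(a) If $y$ is a median of some $\alpha\in\Delta(\Lambda)$, then $y\in\Pi(\Lambda)$. If it is the unique median, then $\Lambda$ identifies $y$.

(b) If $y\in\Pi(\Lambda)$, then $y$ is a median of some $\alpha\in\Delta(\Lambda^+)$.

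Squaring the distance is therefore worth at most $h$ edits to each observed class, however many attributes there are.

## 4 Theoretical Results

**Challenges and Opportunities.** We address three questions:

1. How many classes must be observed, and what error results from observing too few?
2. How small can the observed set be if ties are not allowed?
3. What happens when the observed classes are random?

Proofs not given here are in Appendix A.

### 4.1 Class Complexity

**Theorem 4.1 (Coding theorem for locus covers).** Let $\mathcal Y=A_1\times\dots\times A_n$ and $R=\sum_jR(A_j)$. Then
$$(nm)^{-h}\,e^{R}\ \le\ \kappa(\mathcal Y)\ \le\ \kappa_{\rm id}(\mathcal Y)\ \le\ C\,(nm)^4\,e^{R}.$$

The attributes may all be different. When they are equal, no intermediate growth is possible.

**Corollary 4.2 (Dichotomy).** If $A$ is balanced, then $\kappa(A^n)\le|A|$ for all $n$. Otherwise $R(A)>0$ and $\kappa(A^n)=e^{nR(A)+O(\log n)}$.

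*Proof.* If $\mu$ is balanced and $a\sim\mu$, every label is a median of the law of $(a,\dots,a)$. By Lemma 3.3(a), the constant labels form a cover. The other case is Theorem 4.1. ∎

One might hope that a small observed set at least comes close to most labels. The next theorem determines how close. For $\pi\in\Delta(A)$, let
$$\omega(\pi)=\min_{q\in\Delta(A)}\ \mathbb E_{a\sim\pi}\min_{z\in\operatorname{Med}(q)}d(a,z).$$
This is positive whenever $A$ is unbalanced and $\pi$ has full support.

**Theorem 4.3 (Optimal risk with few classes).** Let the test label $y\in A^n$ have independent coordinates with law $\pi$. For every $\Lambda$ of size $K$ and every prediction $\hat y\in\Pi(\Lambda)$, even one that depends on $y$,
$$\frac1n\sqrt{\mathbb E\,d^2(y,\hat y)}\ \ge\ \omega(\pi)-O\!\left(\Big(\frac{\log(Kn)}{n}\Big)^{1/4}\right).$$
Conversely, there is a set of at most $m^2n$ classes, with weights depending on $y$, whose unique Fréchet mean satisfies $\mathbb E\,d^2(y,\hat y)=\omega(\pi)^2n^2+O(n)$.

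Raising the budget from $m^2n$ classes to $e^{o(n)}$ thus leaves the coefficient of $n^2$ in the optimal risk unchanged.

For example, take a star with $L$ unit edges and let $\pi$ be uniform on its leaves. A median set contains at most two leaves, and $\omega=1-2/L$. Always predicting the center costs $1$ per attribute. For large $L$, a perfect classifier on subexponentially many classes does little better than this constant prediction.

### 4.2 Optimal Label Subspaces

The cover in Corollary 4.2 produces many ties. The cost of removing them depends on whether ties within one attribute can be broken in stages.

**Definition 4.4 (Separated attribute).** Start with $S_0=\emptyset$. Given $S_k\subseteq A$:

- write $y\sim_k z$ if $d(y,s)=d(z,s)$ for all $s\in S_k$;
- let $Q_k$ be the set of $q\in\Delta(A)$ with $d(y,q)=d(z,q)$ whenever $y\sim_kz$;
- let $S_{k+1}$ be the union of the supports of the members of $Q_k$.

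Since $\delta_s\in Q_k$ for $s\in S_k$, the sets $S_k$ increase, and they stabilize by step $m$. We call $A$ *separated* if $\sim_m$ is equality.

The set $Q_0$ consists of the balanced distributions, so a separated attribute is balanced.

**Theorem 4.5 (Trichotomy for identifying covers).** For every attribute $A$,
$$\kappa_{\rm id}(A^n)=\begin{cases}\Theta(n/\log n)&\text{if $A$ is separated,}\\ \Theta(n)&\text{if $A$ is balanced but not separated,}\\ e^{nR(A)+O(\log n)}\ \text{ with } R(A)>0&\text{if $A$ is not balanced.}\end{cases}$$

All three cases occur, as the following families show.

**Trees.** Here the rate depends only on the number of leaves.

**Corollary 4.6.** If $A$ is the vertex set of a tree with positive edge lengths and $L\ge2$ leaves, then
$$R(A)=\log\frac{L}{2\sqrt{L-1}}.$$

With Theorem 4.1, this gives the product formula in the introduction.

**Phylogenetic Trees.** Suppose only the leaves are attribute values. If they all have the same depth, there is a balanced distribution of full support, so the attribute is separated. This follows by induction. Suppose the subtrees below a branching root have such distributions, with mean distances $c_i$, and leaves in different subtrees are at distance $H>c_i$. Mixing with weights proportional to $1/(H-c_i)$ gives a balanced distribution.

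One shallow leaf can make the cost exponential. Take the leaves of a star with edge lengths $1,4,4,4$. Every leaf is closer to the shallow leaf than it is, on average, to the three deep ones. Hence no distribution is balanced.

**Grids, Tori and Hamming Spaces.** For these spaces we obtain the leading constant.

**Corollary 4.7.** If $A$ is an unweighted path, cycle or complete graph on $m$ vertices, then
$$\kappa_{\rm id}(A^n)=(2+o(1))\,\frac{n}{\log_m n}.$$

For grids, this replaces the $2^n$ corners of [1] by an asymptotically optimal number.

**The Linear Case.** Take a star with three leaves, and add two nonadjacent vertices $a,b$, each joined to all four star vertices. The uniform distribution on $\{a,b\}$ is balanced. For a vertex $x$, subtract its distance to the center from its average distance to the three leaves. The result is positive on the star and zero at $a$ and $b$. So any distribution equidistant from the four star vertices is supported on $\{a,b\}$. Hence $S_k=\{a,b\}$ for all $k\ge1$, and this attribute is not separated.

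### 4.3 Label Subspaces in Practice

A user of a pretrained model rarely chooses its classes. Suppose now that $\Lambda$ consists of $K$ independent draws from $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_j(a)\ge\theta>0$ for all $j$ and $a$. Put $r(y)=\sum_jr_{\mu_j}(y_j)$.

**The Locus of Random Classes.** Each label enters the locus at $K\approx e^{r(y)}$.

**Theorem 4.8 (Threshold for each label).**

(a) For every $y$, $\ \Pr[y\in\Pi(\Lambda)]\le K\,(n/\theta)^h\,e^{-r(y)}$.

(b) If $b\ge0$ and $K\ge C(n/\theta)^4e^b$, then with probability at least $1-e^{-n}$, the set $\Lambda$ identifies every $y$ with $r(y)\le b$.

This separates chosen classes from random ones even for binary tags. If each tag is present with fixed probability $s<1/2$, a label with $k$ tags needs $(4s(1-s))^{-k/2}$ random classes, up to polynomial factors. For a typical label this is exponential in $n$. By Corollary 4.7, $O(n/\log n)$ chosen classes identify every label.

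**A Centered Rule.** The exponential cost is spent on overcoming the preference of $\mu$ for central values. We can subtract that preference instead. Let $\gamma=\theta/(8\sqrt n)$. For $w\in\Delta(\Lambda)$, predict a minimizer of
$$G_w(z)=\sum_{\lambda\in\Lambda}w_\lambda\,d(z,\lambda)-(1-\gamma)\,d(z,\mu).$$
As with Loki, the scores are a fixed linear function of the probability vector.

**Theorem 4.9 (Linearly many classes suffice after centering).** If $K\ge Cn\,\theta^{-2}\log(2/\theta)$, then the following holds with probability at least $1-e^{-n}$. For every label $y$ there is $w^y\in\Delta(\Lambda)$ such that
$$G_{w^y}(z)=\gamma\,d(z,y)\quad\text{for all }z\in\mathcal Y,$$
and $y$ is the unique minimizer of $G_w$ whenever $\|w-w^y\|_1<\gamma$. If every $\mu_j$ is balanced, then on the same event $\Lambda$ is an identifying locus cover.

The number of classes and the error tolerance do not depend on the attribute metrics. By linearity, a classifier that outputs $\mathbb E[w^y\mid x]$ on input $x$ yields the Bayes prediction for the loss $d$.

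## 5 Conclusion

We determined how many classes Fréchet-mean adaptation needs in a compositional label space. One computable number per attribute gives the answer up to polynomial factors, and that number vanishes exactly under nonnegative curvature. Without this property, a subexponential budget forces a constant error per attribute on typical labels. Skewed random classes can impose an exponential cost even when the geometry is favorable. A centered rule avoids both costs.

---

Appendix A contains the proofs, Appendix B discusses computation, and Appendix C describes the scope of the results.

## A Deferred Proofs

### A.1 Proof of Lemma 3.3 (means and medians)

For labels $y,z$, put $u_\lambda=d(z,\lambda)-d(y,\lambda)$. Then
$$F_w(z)-F_w(y)=\sum_\lambda w_\lambda\big(2\,d(y,\lambda)\,u_\lambda+u_\lambda^2\big).\tag{1}$$

**(a)** If $y\in\Lambda$, a point mass identifies it. Otherwise use the inverse-distance weights $w_\lambda=\alpha(\lambda)/d(y,\lambda)$, familiar from Weiszfeld's algorithm. Then (1) becomes
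$$F_w(z)-F_w(y)=2\big(d(z,\alpha)-d(y,\alpha)\big)+\sum_\lambda w_\lambda u_\lambda^2,\tag{2}$$
which gives both claims.

**(b)** Let $y$ minimize $F_w$. Write $t_\lambda=d(y,\lambda)$ and $\varepsilon_\lambda=D/(2t_\lambda+D)$. Draw $\lambda\in\Lambda$ with probability proportional to $w_\lambda(2t_\lambda+D)$.

The label $\lambda$ differs from $y$ in $s\le t_\lambda$ coordinates, so $s\varepsilon_\lambda\le D/2$. Choose a random integer in $\{\lfloor s\varepsilon_\lambda\rfloor,\lceil s\varepsilon_\lambda\rceil\}$ with mean $s\varepsilon_\lambda$. Select that many of the $s$ coordinates uniformly, and overwrite them with the entries of $y$. At most $h$ coordinates change, and each disagreeing coordinate changes with probability $\varepsilon_\lambda$. Let $\alpha\in\Delta(\Lambda^+)$ be the law of the result.

Let $z$ differ from $y$ only in coordinate $j$, and put $\rho=d(y_j,z_j)$. Then $|u_\lambda|\le\rho\le D$, and $u_\lambda=\rho$ when $\lambda_j=y_j$. Hence $d(z_j,\alpha_j)-d(y_j,\alpha_j)$ is a positive multiple of
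$$\sum_\lambda w_\lambda(2t_\lambda+D)\big((1-\varepsilon_\lambda)u_\lambda+\varepsilon_\lambda\rho\big)=\sum_\lambda w_\lambda(2t_\lambda u_\lambda+D\rho).$$
Since $D\rho\ge u_\lambda^2$, this is at least $F_w(z)-F_w(y)\ge0$ by (1). So $y_j\in\operatorname{Med}(\alpha_j)$ for every $j$. ∎

### A.2 Matching marginals with random classes

Let $\mu=\bigotimes_j\mu_j$ with $\mu_j(a)\ge\theta$ for all $j,a$. Call a function *additive* if it has the form $g(\lambda)=\sum_jg_j(\lambda_j)$. Call a product distribution $p$ *$\varepsilon$-deep* if $\mu\{g\ge\mathbb E_pg\}\ge\varepsilon$ for every additive $g$.

**Lemma A.1.** Every product distribution $p$ is $\frac{\theta}{4n}e^{-\mathrm{KL}(p\|\mu)}$-deep.

*Proof.* Subtract a constant so that $\mathbb E_pg=0$. The set $H=\{g\ge0\}$ is nonempty, and we may assume $\mu(H)<1/2$.

Consider the product distributions $\nu_t=e^{tg}\mu/Z_t$, where $Z_t=\mathbb E_\mu e^{tg}$. The quantity $\nu_t(H)$ is continuous in $t$ and tends to $1$ as $t\to\infty$. Fix $t>0$ with $\nu_t(H)=1/2$. By Jensen's inequality,
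$$Z_t\ge\mathbb E_p\big[e^{tg}\mu/p\big]\ge e^{-\mathrm{KL}(p\|\mu)}.$$

Let $B_k$ be the set of labels outside $H$ that can be moved into $H$ by changing coordinate $k$. Take independent $X,X'\sim\nu_t$. Each hybrid $W^k=(X'_1,\dots,X'_k,X_{k+1},\dots,X_n)$ also has law $\nu_t$. With probability $1/4$ we have $X\in H$ and $X'\notin H$, and then $W^k\in B_k$ for some $k\in[n]$. So some $k$ has $\nu_t(B_k)\ge1/(4n)$.

Since $g<0$ on $B_k$, we get $\mu(B_k)\ge Z_t/(4n)$. Conditioning on all coordinates except $k$ gives $\mu(H)\ge\theta\mu(B_k)$. ∎

**Lemma A.2.** Let $v=\sum_j|A_j|$ and $0<\varepsilon\le1$. Let $\Lambda$ consist of $K\ge Cv\,\varepsilon^{-1}\log(2/\varepsilon)$ independent draws from $\mu$. With probability at least $1-e^{-n}$, every $\varepsilon$-deep $p$ has the same marginals as some $\alpha\in\Delta(\Lambda)$.

*Proof.* We use the $\varepsilon$-net theorem [13]. For a family of sets of VC dimension at most $v$, a sample of size at least $C\varepsilon^{-1}(v\log(2/\varepsilon)+\log(1/\delta))$ meets every member of measure at least $\varepsilon$, with probability at least $1-\delta$.

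Additive functions form a vector space of dimension at most $v$ that contains the constants. So the sets $\{g\ge c\}$ have VC dimension at most $v$. Apply the theorem with $\delta=e^{-n}$, noting that $n\le v$.

The tuples of marginals of distributions on $\Lambda$ form a polytope. If $(p_j)_j$ lay outside it, a separating hyperplane would give an additive $g$ with $g<\mathbb E_pg$ throughout $\Lambda$. Then $\Lambda$ would miss a set of measure at least $\varepsilon$ in the family. ∎

### A.3 Proof of Theorem 4.1 (coding theorem)

**Lower bound.** For an attribute $A$, regard a tuple $P=(p_a)_{a\in A}\in\prod_aM(a)$ as a channel. Let $I(\pi,P)$ be its mutual information under the input law $\pi$. The redundancy-capacity theorem [9] states that
$$\min_\mu\max_a\mathrm{KL}(p_a\|\mu)=\max_\pi I(\pi,P).$$
Thus $R(A)=\min_P\max_\pi I(\pi,P)$. Mutual information is continuous, concave in $\pi$ and convex in $P$, and both range over compact convex sets. By the minimax theorem, some $\pi$ satisfies $I(\pi,P)\ge R(A)$ for all such $P$. Choose such a $\pi_j$ for each $A_j$.

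Let $\Lambda$ be a locus cover. By Lemma 3.3(b), each label $y$ is a median of some $\alpha^y\in\Delta(\Lambda^+)$. Draw $y\sim\bigotimes_j\pi_j$ and then $\lambda\sim\alpha^y$. Given $y_j=a$, the law of $\lambda_j$ is an average of members of $M(a)$, so it lies in $M(a)$. Since the coordinates of $y$ are independent,
$$\log|\Lambda^+|\ \ge\ I(y;\lambda)\ \ge\ \sum_jI(y_j;\lambda_j)\ \ge\ R.$$
Now use $|\Lambda^+|\le(nm)^hK$.

**Upper bound.** For each $j$, choose $\mu_j$ and $p_{j,a}\in M(a)$ with $\mathrm{KL}(p_{j,a}\|\mu_j)\le R(A_j)$ for all $a\in A_j$. Put
$$\mu_j'=(1-\tfrac1n)\mu_j+\tfrac1n\,\mathrm{Unif}(A_j),\qquad p'_{j,a}=(1-\tfrac1n)p_{j,a}+\tfrac1n\delta_a.$$
Then $a$ is the unique median of $p'_{j,a}$, and $\mu'_j$ gives every point mass at least $1/(nm)$. By joint convexity,
$$\mathrm{KL}(p'_{j,a}\|\mu'_j)\le R(A_j)+\frac{\log m}{n}.$$

By Lemma A.1, for every $y$ the distribution $\bigotimes_jp'_{j,y_j}$ is $\varepsilon$-deep for $\bigotimes_j\mu'_j$, where $\varepsilon^{-1}=4n^2m^2e^R$. We have $v\le nm$, and $\log(2/\varepsilon)\le Cnm$ because $R\le n\log m$. Lemma A.2 therefore gives a set $\Lambda$ of size at most $C(nm)^4e^R$ such that every label is the unique median of a distribution on $\Lambda$. By Lemma 3.3(a), this set is an identifying cover. ∎

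### A.4 Proof of Theorem 4.3 (optimal risk)

**Lemma A.3.** Let $\Lambda_0\subseteq A^n$ consist of the labels that are constant outside at most one coordinate, so that $|\Lambda_0|\le m^2n$. For every $q\in\Delta(A)$, the set $\Lambda_0$ identifies every $z\in\operatorname{Med}(q)^n$.

*Proof.* Draw $a\sim q$ and a uniform index $j$. Replace the $j$th entry of $(a,\dots,a)$ by $z_j$. The result lies in $\Lambda_0$, and its $i$th marginal is $(1-\frac1n)q+\frac1n\delta_{z_i}$. Its unique median is $z$, so Lemma 3.3(a) applies. ∎

**Upper bound.** Take $q$ attaining $\omega(\pi)$, and let $\hat y_j$ be a fixed choice of a point of $\operatorname{Med}(q)$ nearest to $y_j$. By Lemma A.3, $\Lambda_0$ identifies $\hat y$. The distance $d(y,\hat y)$ is a sum of $n$ independent bounded variables with mean $\omega(\pi)$, which gives the stated second moment.

**Lower bound.** The sets $O_q=\{p:\operatorname{Med}(p)\subseteq\operatorname{Med}(q)\}$ form an open cover of $\Delta(A)$. By the Lebesgue number lemma, there is $\eta>0$, depending only on $A$, with the following property. For every $\hat p$ there is $q(\hat p)$ such that $\|p-\hat p\|_1<\eta$ implies $p\in O_{q(\hat p)}$.

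We may assume that $\hat y$ is a nearest point to $y$ in $\Pi(\Lambda)$, chosen as a function of $y$. By Lemma 3.3(b), it is a median of some $\alpha^y\in\Delta(\Lambda^+)$. Given $y$, let $U$ be a list of $t$ independent draws from $\alpha^y$. Let $\hat p_j$ be the empirical law of their $j$th coordinates, and put $B_j=\operatorname{Med}(q(\hat p_j))$. The set $B_j$ is a function of $U$.

We have $\mathbb E\|\hat p_j-\alpha^y_j\|_1\le\sqrt{m/t}$. By Markov's inequality, $\hat y_j\in B_j$ except with probability at most $\eta^{-1}\sqrt{m/t}$.

If $y_j$ were independent of $U$, its expected distance to $B_j$ would be at least $\omega(\pi)$. By Pinsker's inequality, the law of $(y_j,U)$ is within total variation $\sqrt{I(y_j;U)/2}$ of the product of its marginals. Also, by independence of the coordinates of $y$,
$$\sum_jI(y_j;U)\le I(y;U)\le t\log|\Lambda^+|\le tnx,\qquad x:=\frac{\log\big((nm)^hK\big)}n.$$
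Averaging over $j$ and applying Cauchy–Schwarz gives
$$\frac1n\,\mathbb E\,d(y,\hat y)\ \ge\ \omega(\pi)-\frac D\eta\sqrt{\frac mt}-D\sqrt{\frac{tx}2}.$$
If $x\le1$, the choice $t=\lceil x^{-1/2}\rceil$ makes both error terms $O(x^{1/4})$. If $x>1$, the claim is trivial because $\omega(\pi)\le D$. Finally, $x=O(\log(Kn)/n)$ and $\sqrt{\mathbb E\,d^2}\ge\mathbb E\,d$. ∎

### A.5 Proof of Theorem 4.5 (trichotomy)

The unbalanced case is Theorem 4.1. In the balanced case, Lemma A.3 gives $\kappa_{\rm id}\le m^2n$.

An identifying cover is resolving, because two labels with the same distances to $\Lambda$ always tie. The metric on $A^n$ takes at most $(n+1)^{m^2}$ values. Hence $(n+1)^{m^2K}\ge m^n$, and $\kappa_{\rm id}=\Omega(n/\log n)$. Two bounds remain.

**Separated attributes need $O(n/\log n)$ classes.** Extend each $\sim_k$ to labels coordinatewise. Fix $k<m$ and write $S=S_{k+1}$. By averaging members of $Q_k$, choose $q\in Q_k$ with support exactly $S$.

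*Step 1: distinguishing labels.* We find $B\subseteq S^n$ of size $O(n/\log n)$ with the following property. Whenever $y\sim_kz$ and $y\not\sim_{k+1}z$, some $\lambda\in B$ has $d(y,\lambda)\ne d(z,\lambda)$. We use the random coin-weighing argument of [7].

For such a pair, define $f_j=d(z_j,\cdot)-d(y_j,\cdot)$ on $S$. Each $f_j$ has mean zero under $q$, so it is either zero or nonconstant. Let $s\ge1$ be the number of nonzero $f_j$.

The Kolmogorov–Rogozin inequality [14] says that a sum of $s$ independent finitely valued variables, each with all atoms at most $1-c$, has all atoms at most $C/\sqrt{cs}$. So for uniform $\lambda\in S^n$,
$$\Pr\Big[\sum_jf_j(\lambda_j)=0\Big]\le\min\Big\{1-\frac1m,\ C\sqrt{\frac ms}\Big\}.$$
There are at most $m^{2n}$ tuples $(f_j)$ in all, and at most $(nm^2)^{\sqrt n}$ with $s\le\sqrt n$. Thus $T$ independent draws fail for some pair with probability at most
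$$(nm^2)^{\sqrt n}(1-1/m)^T+m^{2n}\big(C\sqrt m\,n^{-1/4}\big)^T.$$
This tends to zero when $T$ is a large enough multiple of $n/\log n$.

*Step 2: fixing the marginals.* Let $\sigma$ be a cyclic permutation of $S$, acting on labels coordinatewise. Let $\Lambda_k$ consist of all $\sigma^i\lambda$ with $\lambda\in B$, together with the constant labels in $S^n$.

Spread a small total mass $\varepsilon$ evenly over the pairs $(i,\lambda)$ with $0\le i<|S|$. This contributes $\varepsilon/|S|$ to every symbol in every coordinate. Give the constant label $(a,\dots,a)$ the additional mass $q(a)-\varepsilon/|S|>0$. The result is a distribution $\alpha^k$ with support $\Lambda_k$ and all marginals equal to $q$.

*Step 3: combining the stages.* Let $\Lambda=\bigcup_{k<m}\Lambda_k$, which has size $O(n/\log n)$. Point masses identify its members. For $y\notin\Lambda$, let $F_k$ be the objective with weights $\alpha^k(\lambda)/d(y,\lambda)$.

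If $z\sim_ky$, the first term of (2) vanishes, because the common marginal of $\alpha^k$ lies in $Q_k$. So $F_k(z)\ge F_k(y)$. By Step 1, equality holds exactly when $z\sim_{k+1}y$.

Now let $z\ne y$, and let $k$ be the largest index with $z\sim_ky$. Since $A$ is separated, $k<m$. Then $F_i(z)=F_i(y)$ for $i<k$, and $F_k(z)>F_k(y)$. There are finitely many $z$, so $y$ is the unique minimizer of $\sum_k\tau^kF_k$ for small $\tau>0$. This sum is a Fréchet objective on $\Lambda$.

**Other attributes need $n-O(\log n)$ classes.** Write $S=S_m$ and $\sim$ for $\sim_m$, which is not equality. We claim that there is $c>0$ such that every $p\in\Delta(A)$ satisfies
$$\max_{a\sim a',\ a\ne a'}\big(d(a,p)-d(a',p)\big)\ \ge\ c\,p(A\setminus S).\tag{3}$$
The left side is nonnegative, continuous and positively homogeneous. It depends only on the restriction of $p$ to $A\setminus S$. If it vanished at some $p\in\Delta(A\setminus S)$, then $p\in Q_m$, contradicting $S_{m+1}=S_m$. Compactness now gives (3).

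Let $\Lambda$ be an identifying cover of size $K$. Put $t=\lceil D^2/(2c)\rceil$ and $\ell=\lceil\log_2(K+1)\rceil$. Suppose for contradiction that $n\ge K+t\ell$. For $j\le K$ and $a\in A$, define the convex set
$$E_{j,a}=\big\{\alpha\in\Delta(\Lambda):\ d(a,\alpha_j)-d(a',\alpha_j)<c\,\alpha_j(A\setminus S)\ \text{ for all }a'\sim a,\ a'\ne a\big\}.$$
By (3), $\bigcap_aE_{j,a}=\emptyset$ for each $j$.

We use Lovász's colorful Helly theorem [15]. Given $K$ finite families of convex sets in $\mathbb R^{K-1}$, each with empty intersection, one can choose a set from each family so that the chosen sets have empty intersection. Since $\Delta(\Lambda)$ has dimension $K-1$, there are $y_1,\dots,y_K$ with $\bigcap_{j\le K}E_{j,y_j}=\emptyset$.

Extend these entries to a label $y$ as follows. On each of $t$ further blocks of $\ell$ coordinates, choose a word that no member of $\Lambda$ has on that block. This is possible because $m^\ell>K$. Fill any remaining coordinates arbitrarily. Then $d(y,\lambda)\ge t$ for all $\lambda\in\Lambda$.

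Let $w$ identify $y$, and let $\alpha(\lambda)$ be proportional to $w_\lambda d(y,\lambda)$. Fix $j\le K$, and obtain $z$ by replacing $y_j$ with some $a'\sim y_j$, $a'\ne y_j$. Then $|u_\lambda|\le D$, and $u_\lambda=0$ when $\lambda_j\in S$. By (1),
$$0<\sum_\lambda\alpha(\lambda)\Big(u_\lambda+\frac{u_\lambda^2}{2d(y,\lambda)}\Big)\le d(a',\alpha_j)-d(y_j,\alpha_j)+c\,\alpha_j(A\setminus S).$$
So $\alpha\in E_{j,y_j}$ for every $j\le K$, a contradiction. Hence $K+t\ell>n$, which gives $K\ge n-O(\log n)$. ∎

### A.6 Proof of Corollary 4.6 (trees)

A vertex of a tree is a median exactly when each component left by deleting it has mass at most $1/2$ [16]. Let $\varphi(s)=-\frac12\log(4s(1-s))$, the divergence of a fair coin from a coin of bias $s$. We show that $R(A)=\varphi(1/L)$, which is the stated value.

For any $\mu$, some leaf has mass at most $1/L$. That leaf is a median of $p$ only if $p$ gives it mass at least $1/2$. The data processing inequality then gives $\mathrm{KL}(p\|\mu)\ge\varphi(1/L)$.

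Conversely, let $\mu$ be uniform on the leaves, and let $y$ be a vertex that is not a median of $\mu$. Deleting $y$ leaves a component of mass $s>1/2$. Some leaf lies outside this component, so $s\le1-1/L$. Rescale $\mu$ so that the component and its complement each have mass $1/2$. This makes $y$ a median, at divergence $\varphi(s)\le\varphi(1/L)$. ∎

### A.7 Proof of Corollary 4.7 (grids, tori and Hamming spaces)

Every resolving set of $A^n$ has size at least $(2-o(1))n/\log_mn$ [8, Theorem 4]. This gives the lower bound.

Let $S$ be the two endpoints if $A$ is a path, and let $S=A$ otherwise. The uniform distribution $q$ on $S$ is balanced. By [8], $A^b$ has a resolving set $B\subseteq S^b$ of size $(2+o(1))b/\log_mb$. For cycles and complete graphs this is their Corollary 6. For paths it is their Theorem 7, applied to the matrix with rows $(i,m-1-i)$ and the vector $(1,-1)$. We add the constant words of $S^b$ to $B$.

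Take $t=\lceil\log n\rceil$ blocks of length $b=\lceil n/t\rceil$. Fix $s\in S$ and a cyclic permutation $\sigma$ of $S$. Let $\Lambda\subseteq S^{tb}$ consist of:

1. for each block and each $\beta\in B$, the label equal to $\beta$ on that block and to $s$ elsewhere;
2. the labels $(\sigma^i\beta,\dots,\sigma^i\beta)$ for $\beta\in B$ and $1\le i<|S|$;
3. the constant labels.

Then $|\Lambda|\le(t+m)|B|=(2+o(1))n/\log_mn$.

*The set is resolving.* Let $x$ be one block of a label. The distances to labels of type 1 determine $d(x,\beta)-d(x,s^b)$ for all $\beta\in B$. Average this over $\beta=a^b$ with $a\sim q$. Since $q$ is balanced, the first term averages to a known constant, so we learn $d(x,s^b)$. We then know every $d(x,\beta)$, and hence $x$.

*The set carries balanced marginals.* Give a small mass $\varepsilon$ to each label of types 1 and 2, counted with multiplicity. In every coordinate, this puts mass $\varepsilon|B|$ on each symbol of $S$ and a further $\varepsilon(t-1)|B|$ on $s$. Positive masses on the constant labels complete all marginals to $q$.

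Both properties survive deleting the $tb-n$ surplus coordinates. For $y\notin\Lambda$ and $z\ne y$, the first term of (2) is then zero and the second is positive. So $\Lambda$ is an identifying cover. ∎

### A.8 Proof of Theorem 4.8 (random classes)

Let $p_j\in M(y_j)$ attain $r_{\mu_j}(y_j)$, and put $p=\bigotimes_jp_j$.

**(a)** Csiszár's inequality for information projections onto convex sets [17] gives, for every $p'\in M(y_j)$,
$$\mathrm{KL}(p'\|\mu_j)\ge\mathrm{KL}(p'\|p_j)+\mathrm{KL}(p_j\|\mu_j).$$
The left side is finite, so this rearranges to $\mathbb E_{p'}\log(p_j/\mu_j)\ge r_{\mu_j}(y_j)$.

If $y\in\Pi(\Lambda)$, Lemma 3.3(b) gives $\alpha\in\Delta(\Lambda^+)$ with $\alpha_j\in M(y_j)$ for all $j$. Thus $\mathbb E_\alpha\log(p/\mu)\ge r(y)$. So $\Lambda^+$ meets the set $H=\{p/\mu\ge e^{r(y)}\}$, which satisfies $\mu(H)\le e^{-r(y)}$.

Allowing one coordinate to change multiplies the measure of a set by at most $n/\theta$. Hence each observed class lies within $h$ changes of $H$ with probability at most $(n/\theta)^he^{-r(y)}$. A union bound finishes the proof.

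**(b)** We may assume $b\le n\log(1/\theta)$, since $r$ never exceeds this value. Put $p_j'=(1-\frac1n)p_j+\frac1n\delta_{y_j}$. If $r(y)\le b$, convexity gives
$$\sum_j\mathrm{KL}(p'_j\|\mu_j)\le b+\log(1/\theta).$$
By Lemma A.1, $\bigotimes_jp'_j$ is $\varepsilon$-deep with $\varepsilon=\theta^2e^{-b}/(4n)$. We have $v\le n/\theta$ and $\log(2/\varepsilon)\le Cn/\theta$, so Lemma A.2 applies. On its event, every such $y$ is the unique median of a distribution on $\Lambda$. Now apply Lemma 3.3(a). ∎

### A.9 Proof of Theorem 4.9 (centered rule)

Fix $y$, and let $p_j=(1-\gamma)\mu_j+\gamma\delta_{y_j}$. We show that $p=\bigotimes_jp_j$ is $(\theta/64)$-deep.

Let $g=\sum_jg_j$ be additive. We may assume $\mathbb E_{\mu_j}g_j=0$ for each $j$. Constant functions are trivial, so we may also assume $\sum_j\sigma_j^2=1$, where $\sigma_j^2=\mathbb E_{\mu_j}g_j^2$. Since $|g_j|\le\sigma_j/\sqrt\theta$,
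$$\mathbb E_pg=\gamma\sum_jg_j(y_j)\le\gamma\sqrt{n/\theta}=\frac{\sqrt\theta}8,\qquad \mathbb E_\mu g^4\le3+\frac1\theta\le\frac4\theta.$$
Hölder's inequality gives $\mathbb E_\mu|g|\ge(\mathbb E_\mu g^4)^{-1/2}\ge\sqrt\theta/2$. Since $g$ has mean zero, its positive part satisfies $\mathbb E_\mu g_+\ge\sqrt\theta/4$. By the Paley–Zygmund inequality,
$$\mu\{g\ge\sqrt\theta/8\}\ \ge\ \frac{(\mathbb E_\mu g_+)^2}{4\,\mathbb E_\mu g_+^2}\ \ge\ \frac\theta{64}.$$
This proves the depth claim.

By Lemma A.2, with probability at least $1-e^{-n}$, every $y$ has some $w^y\in\Delta(\Lambda)$ with marginals $p_j$. For these weights,
$$d(z,w^y)=(1-\gamma)\,d(z,\mu)+\gamma\,d(z,y),$$
so $G_{w^y}(z)=\gamma\,d(z,y)$. Since $|d(z,\lambda)-d(y,\lambda)|\le d(z,y)$, every $w$ satisfies
$$G_w(z)-G_w(y)\ge\big(\gamma-\|w-w^y\|_1\big)\,d(z,y).$$
This gives the error tolerance. If all $\mu_j$ are balanced, then $d(z,\mu)$ is constant. In that case $y$ is the unique median of $w^y$, and Lemma 3.3(a) applies. ∎

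## B Algorithms and Time Complexity Analyses

**The locus rate.** $R(A)$ is the least $t$ such that $\mathrm{KL}(p_a\|\mu)\le t$ and $p_a\in M(a)$ for all $a$, for some $\mu$ and $(p_a)$. This is a convex program with $O(m^2)$ variables and constraints. The exponent in Theorem 4.1 is therefore found by solving $n$ small convex programs, without listing $\mathcal Y$.

**The trichotomy.** A point $a$ lies in $S_{k+1}$ exactly when $Q_k$ is nonempty and $\max_{q\in Q_k}q(a)>0$. So $O(m^2)$ linear programs decide which case of Theorem 4.5 holds. For rational distances this takes polynomial time.

**The centered rule.** $G_w$ is a sum over coordinates. Computing the marginals of $w$ and minimizing in each coordinate takes $O(nK+nm^2)$ arithmetic operations.

## C Scope and Limitations

Our lower bounds hold for all nonnegative weights, and therefore for all classifiers. Our upper bounds, like the covering results of [1], show that suitable weights exist. A given pretrained model need not produce them.

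We assume that the label space is a full product and that distances add. If squared distances add instead, as with concatenated Euclidean embeddings, then Fréchet means are exactly the medians for the attribute losses $d^2$. Lemma 3.3 then holds with $\Lambda^+=\Lambda$. The proofs of Theorems 4.1 and 4.8 use the triangle inequality only through that lemma, so both theorems hold with $h=0$ and with $d^2$ in the definition of a median.

We do not treat label spaces with constraints between attributes. We also leave open the optimal risk at budgets $e^{\rho n}$ with $0<\rho<R(A)$.
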